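# The Price of False Identities in Multi-Armed Bandit Mechanisms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sponsored search auction that learns click-through rates must give trial impressions to new advertisers. An advertiser can collect these impressions repeatedly by opening several accounts. This paper determines how much welfare it costs to remove that incentive.

With $N$ verified advertisers and $T$ rounds, the optimal regret of a truthful pay-per-click mechanism is known to be $\tilde\Theta(\sqrt{NT})$. We prove that when advertisers can submit copies of their ads under false names, the optimal regret is $\tilde\Theta(\min\{T,\sqrt{2^NT}\})$. When they can also alter their ads, it is $\tilde\Theta(\min\{T,2^N\sqrt T\})$. Learning is therefore possible for about $\log_2T$ advertisers in the first case and about $\frac12\log_2T$ in the second, and for no more.

We also bound how expensive an account must be to restore learning. Against copies, a cost of $c$ per account brings the regret down to $\sqrt T+T/c$, and the resulting trade-off is tight up to factors polynomial in $N$ and $\log T$.

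## 1. INTRODUCTION

A search engine that sells advertising by the click needs each advertiser's value per click and each ad's *click-through rate (CTR)*. It must elicit the first and learn the second. Gonen and Pavlov [7] proposed doing both with an incentive-compatible multi-armed bandit mechanism.

One of their motivations was that sampling new advertisers gives existing ones a reason to become "new" again. Their mechanism assumes one identity per advertiser. For a bound on the gain from false identities they refer to a working paper, which we have not seen.

The later theory kept that assumption. Babaioff, Sharma and Slivkins [4] and Devanur and Kakade [5] proved $T^{2/3}$ lower bounds for deterministic mechanisms that are truthful for every click sequence. Babaioff, Kleinberg and Slivkins [3] showed that randomized truthful mechanisms achieve regret $O(\sqrt{NT\log T})$. This nearly matches the $\Omega(\sqrt{NT})$ bound that holds without incentives [2]. With verified identities, then, truthfulness is essentially free.

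We show that without verified identities its price is exponential in the number of advertisers, and we find the exponent. An advertiser may register *copies* of her ad, or more generally *variants*, which are ads worth no more to her per impression. Up to logarithmic factors the results are as follows.

| Accounts available to an advertiser | Optimal regret, when below $T$ | Largest market that can be learned |
|---|---|---|
| One verified account [2, 3] | $\sqrt{NT}$ | about $T$ |
| Copies | $\sqrt{2^NT}$ | $(1+o(1))\log_2T$ |
| Variants | $2^N\sqrt T$ | $(\frac12+o(1))\log_2T$ |

The loss is caused by learning. If CTRs are known, the second-price auction on bid times CTR resists both attacks and has no regret. We study one slot to isolate this effect, since with several slots a second account can simply collect a second slot.

False-name bids in auctions were studied by Yokoo, Sakurai and Matsubara [16], and costly identities in voting by Wagman and Conitzer [15]. Two static results are closest to ours. Mazorra and Della Penna [10] show that a false-name-proof division of a fixed reward must halve each share whenever a participant is added. We use their halving argument in both our upper and lower bounds. Pan, Mazorra, Schlegel and Mamageishvili [12] show that the second-price auction is the only symmetric, normalized, truthful and false-name-proof mechanism that always allocates the whole good. They also give a wasteful alternative that allocates a $2^{-n}$ fraction of the good among $n$ bidders. These results suggest that exploration is impossible without discarding most of the welfare. We show that below the thresholds in the table a vanishing loss suffices.

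Replication of bandit arms has been studied by Shin, Lee and Ok [14] and by Shin, Esmaeili and Hajiaghayi [13]. In their models there are no bids, and the platform knows who owns each arm. We know of no earlier regret bounds for false-name-proof bandit auctions.

Our mechanism uses several known tools: successive elimination [6], nested confidence intervals for monotonicity [3], and payments estimated by sampling Myerson's integral on a rare run [1, 3, 4]. Its main new component is a selection rule under which an extra copy gives no extra chance of a lucky estimate. This keeps the gain from a copy below the statistical noise, which the bound $\sqrt{2^NT}$ requires.

**Organization:** Section 2 gives the model and the results. Section 3 illustrates the ideas with identical advertisers. Section 4 presents the mechanism and Section 5 analyzes it. Section 6 proves the lower bounds, and Section 7 concludes.

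## 2. THE MODEL

One slot is offered in each of $T\ge2$ rounds. A *market* is a finite list of *accounts*. Account $i$ has a bid $b_i\in[0,1]$ and an ad with CTR $\alpha_i\in[0,1]$. Its *score* is $s_i=b_i\alpha_i$.

A mechanism may be randomized and must be defined for markets of every size. It sees the bids, but neither the CTRs nor the owners of the accounts. In each round it shows at most one ad and observes whether it is clicked. Each impression of ad $i$ is clicked independently with probability $\alpha_i$. Payments are settled at the end.

Let $X_i$ be the expected number of impressions of account $i$, and $P_i$ its expected payment. The expected number of clicks is $\alpha_iX_i$. We require that in expectation no account is subsidized or pays more than its bid per click:

$$0\le P_i\le s_iX_i\quad\text{in every market.}\tag{1}$$

An advertiser is risk neutral and has a value per click $v\in[0,1]$ and an ad with CTR $\alpha$. She is *truthful* if she opens one account with this ad and bids $v$. The utility of a truthful owner of account $i$ in market $S$ is $U_i(S)=s_iX_i-P_i\ge0$.

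In an *attack* she instead opens a set $A$ of $k\ge1$ accounts with arbitrary bids. One replaces her truthful account, and the others are inserted anywhere in the list. Account $j\in A$ carries an ad with CTR $\alpha_j$ whose clicks are worth $v_j\in[0,1]$ to her. Each additional account costs $c\ge0$, so her payoff is

$$\sum_{j\in A}(v_j\alpha_jX_j-P_j)-c(k-1).$$

The ad of account $j$ is a *copy* if $(v_j,\alpha_j)=(v,\alpha)$, and a *variant* if $v_j\alpha_j\le v\alpha$. Variants include worthless decoys, ads padded with worthless clicks, and ads whose wording screens out non-buyers.

**Definition 1.** A mechanism is *copy-proof* (respectively *variant-proof*) at cost $c$ if no attack by copies (respectively variants) pays more than being truthful, for any $(v,\alpha)$ and any list of rival accounts.

The case $k=1$ includes ordinary truthfulness in expectation. The condition is imposed for all CTRs, so it holds whatever the advertiser believes about them.

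### 2.1 The Bandit Problem

The *regret* of a mechanism on a market of truthful advertisers is its welfare loss, $T\max_is_i-\sum_is_iX_i$. For $N\ge2$, let $R^{\rm copy}(N,T,c)$ be the infimum, over mechanisms that satisfy (1) and are copy-proof at cost $c$, of the worst regret on markets with at most $N$ accounts. Define $R^{\rm var}(N,T,c)$ in the same way. The mechanism may depend on $N$, but attacks may use any number of accounts. Throughout, $\ell=2\ln T$.

**Theorem 1.** *With absolute implied constants:*

*(a)* $R^{\rm copy}(N,T,0)=O(N^{3/2}\sqrt{2^NT\ell})$. *For $c>0$,* $R^{\rm copy}(N,T,c)=O(N^{3/2}\sqrt{T\ell}+N^3\ell T/c)$.

*(b)* $R^{\rm var}(N,T,0)=O(2^N\sqrt{NT\ell})$. *For $c\ge20\sqrt{NT\ell}$,* $R^{\rm var}(N,T,c)=O(\sqrt{NT\ell})$.

**Theorem 2.** *Suppose a mechanism satisfies (1) and has regret at most $R$ on all markets with at most $N$ accounts, where $0<R\le T/192$. Let $\Lambda=\ln(eT/(2R))$ and $2\le n\le N$.*

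*(a) If it is copy-proof at cost $c$, then $R\ge\sqrt T/56$ and*
$$\frac{T}{1536R}\le c+2^{2-n}R\Lambda .$$

*(b) If it is variant-proof at cost $c$, then also*
$$\frac{\sqrt T}{40n^{3/2}}\le c+2^{2-n}R\Lambda .$$

**Corollary 1.** *Up to factors polylogarithmic in $T$,*
$$R^{\rm copy}(N,T,0)\approx\min\{T,\sqrt{2^NT}\},\qquad R^{\rm var}(N,T,0)\approx\min\{T,2^N\sqrt T\}.$$
*Write $L=\log_2T$. The first regret is $o(T)$ for $N\le L-5\log_2L$ and $\Omega(T)$ for $N\ge L$. The second is $o(T)$ for $N\le L/2-2\log_2L$ and $\Omega(T)$ for $N\ge L/2+2\log_2L$. Finally, up to factors polynomial in $N$ and $\log T$,*
$$R^{\rm copy}(N,T,c)\approx\min\{T,\ \sqrt{2^NT},\ \sqrt T+T/c\}.$$

*Proof.* The upper bounds follow from Theorem 1 and from the mechanism that shows nothing. For the lower bounds we may assume $R\le T/192$. Then $R\ge\sqrt T/56$ gives $\Lambda=O(\log T)$. The first display follows from Theorem 2 with $n=\min\{N,\lceil L\rceil+1\}$.

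At the stated thresholds, Theorem 2 bounds $(R/T)^2\Lambda$, respectively $(R/T)\Lambda$, below by a constant. Both quantities tend to zero with $R/T$, so $R=\Omega(T)$. For the last display, take $n=N$ in Theorem 2(a). One of the two terms on the right is at least half the left side. ∎

## 3. ILLUSTRATION FOR IDENTICAL ADVERTISERS

This section is informal. Consider $N$ identical advertisers and a mechanism with regret $R$. If one of them lowers her bid by $x\gg R/T$, she must still be shown about $1/x^2$ times, because her CTR might make up the difference. A truthful advertiser's utility is the integral of her clicks over lower bids. Each advertiser therefore earns at least about $T/R$.

Two of the accounts could have one owner. Utility in a market of $n$ identical advertisers must thus be at least twice that in a market of $n+1$. So each of two tied advertisers earns about $2^NT/R$. Competition keeps their utility below about $R$, and hence $R\gtrsim\sqrt{2^NT}$.

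Our mechanism reverses this argument. If false accounts can gain at most $G$, then free impressions worth about $2^{N-n}G$ to each of $n$ accounts cancel the gain. They cost about $2^NG$ in welfare.

The difficulty is to make $G$ small. Suppose that scores are estimated to accuracy $\sigma$ and the highest estimate wins. Two copies have two chances of a lucky estimate, so $G\approx\sigma T\ge\sqrt T$. This gives regret $2^N\sqrt T$, which turns out to be optimal against variants.

Against copies we do better. We scan the accounts in decreasing order of bid and compare each estimate with a rising threshold. A failed account lifts the threshold to at least $\sigma$ above its estimate, so its later copies also fail. A successful account lifts it to $2\sigma$ above its estimate, so its later copies cannot lift it further and block a rival. Copies then gain only through the sampling itself, which we limit to $G\approx1/\sigma$. Balancing $\sigma T$ against $2^N/\sigma$ gives $\sqrt{2^NT}$.

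## 4. AN AUCTION WITH LEARNING, IMMUNE TO ACCOUNT SPLITTING (ALIAS)

ALIAS has an accuracy $\sigma$ and a bonus size $M\ge0$. Its margin is $\gamma=\sigma$ in the *copy version* and $\gamma=0$ in the *variant version*. Define

$$m=\lceil2\ell/\sigma^2\rceil,\qquad r_t=\sqrt{\ell/(2t)},\qquad D=\sigma+N\gamma,$$
$$e_n=M(2^{N-n}-1),\qquad B=2^NM,\qquad\rho=4D+8B/T.$$

Here $m$ is the largest sample size, $e_n$ is the bonus in a market of $n$ accounts, and $\rho$ is a reserve score. We assume $\sigma\ge4\sqrt{N\ell/T}$ and $\rho\le1$. These imply $\sigma\le1/4$, $T\ge512$, and

$$m\le3\ell/\sigma^2,\qquad Nm\le3T/16,\qquad B/\rho\le T/8,\qquad ne_n\le B.\tag{2}$$

For $k\ge2$ and $n+k-1\le N$,

$$e_n-ke_{n+k-1}=M\big(2^{N-n}(1-k2^{1-k})+k-1\big)\ge M.\tag{3}$$

Every impression of account $i$ comes with an independent uniform number in $[0,1]$. The impression yields a *thinned click* if it is clicked and this number is at most $b_i$. A thinned click has probability $s_i$.

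> **THE MAIN ALGORITHM**
>
> 1. Collect the $n$ bids. If $n>N$, show nothing and charge nothing.
> 2. Give the accounts independent uniform priorities. In the copy version, order the accounts by decreasing bid, breaking ties by priority. In the variant version, order them by priority alone.
> 3. With probability $1/T$, run AUDIT and stop. Otherwise the run is *regular* and continues.
> 4. Run SAMPLE. It shows account $i$ exactly $\tau_i$ times and returns estimates $z_j$ for the surviving accounts.
> 5. Run SELECT on the survivors. It returns at most one *winner*. All other accounts, including those dropped, are *losers*.
> 6. For a loser $i$, let $\lambda_{-i}$ be the maximum of $\rho$ and the estimates of the survivors other than $i$. Show each account until its total number of impressions is
> $$x_i=\begin{cases}\tau_i+\lfloor e_n/\lambda_{-i}\rfloor&\text{if $i$ loses,}\\[2pt] T-\sum_{j\ne i}\tau_j-\lceil(B-e_n)/z_i\rceil&\text{if $i$ wins.}\end{cases}\tag{4}$$
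> Leave the remaining rounds blank.
> 7. Charge each account its bid for each click.

**Table 1: The ALIAS mechanism**

> **SAMPLE**
>
> Initially all accounts are active and $[L_i(0),H_i(0)]=[0,1]$. For $t=1,\dots,m$:
>
> 1. Show each active account $i$ once. Let $\bar y_i(t)$ be the fraction of its $t$ impressions that gave thinned clicks.
> 2. Let $L_i(t)$ and $H_i(t)$ be the points of $[L_i(t-1),H_i(t-1)]$ nearest to $\bar y_i(t)-r_t$ and $\bar y_i(t)+r_t$ respectively.
> 3. Drop every active $i$ with $H_i(t)+2N\gamma<\max\{\rho,\max_{j\text{ active}}L_j(t)\}$.
>
> Return $z_i=L_i(m)$ for every account that was not dropped.

**Table 2: Estimating the scores**

> **SELECT**
>
> Set $\theta=\rho$. For each account $j$ in order:
>
> 1. If $z_j>\theta$, then $j$ *succeeds* and its *mark* is $z_j+2\gamma$. Otherwise it *fails* and its mark is $z_j+\gamma$.
> 2. Replace $\theta$ by the maximum of $\theta$ and this mark.
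>
> The last account to succeed, if there is one, wins.

**Table 3: Choosing the winner**

> **AUDIT**
>
> Show every account $m+1$ times, free of charge. For each account $i$:
>
> 1. Draw $b'$ uniformly from $[0,b_i]$.
> 2. From the first $m$ impressions of every account, compute the number $x_i'$ of impressions that a regular run would give $i$ if its bid were $b'$.
> 3. If the last impression of $i$ was clicked, pay $(T-1)b_ix_i'$ to $i$.

**Table 4: Computing the refunds**

## 5. THE ALIAS ANALYSIS

The numbers $x_i$ depend only on the order and on the first $m$ thinned-click indicators of each account. To compute expectations, give account $i$ a *tape* of independent uniform numbers $V_{i1},\dots,V_{im}\in[0,1]$. Let its $t$-th indicator be $\mathbf 1\{V_{it}\le s_i\}$. This defines $L_i(t)$, $H_i(t)$ and $z_i$ for every account, dropped or not, and for every possible score.

The intervals $[L_i(t),H_i(t)]$ are nested and have length at most $2r_t$. Their endpoints are nondecreasing in $s_i$, because $\min\{\max\{y,a\},b\}$ is nondecreasing in all three arguments. Put

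$$\lambda(t)=\max\{\rho,\max_jL_j(t)\},\qquad\lambda=\lambda(m),$$

where the maximum is over all accounts. Sections 5.1 and 5.2 make no assumption on the tapes.

### 5.1 Truthfulness

**Lemma 1.** *The number $\tau_i$ is the first $t\le m$ with $H_i(t)+2N\gamma<\lambda(t)$, or $m$ if there is none. It is nondecreasing in $s_i$ and nonincreasing in every other score. A dropped account has $z_i<\lambda-2N\gamma$.*

*Proof.* By induction on $t$, the maximum used by SAMPLE equals $\lambda(t)$. Indeed, an account $j$ dropped at stage $t'<t$ has $L_j(t)\le H_j(t')<\lambda(t')\le\lambda(t)$. This proves the formula for $\tau_i$.

Since $L_i(t)\le H_i(t)$, the test for dropping $i$ is unchanged if $L_i(t)$ is omitted from $\lambda(t)$. This gives both monotonicity statements. The last statement follows from $z_i\le H_i(\tau_i)$ and $\lambda(\tau_i)\le\lambda$. ∎

**Lemma 2.**

*(a) SELECT has the same outcome on the survivors as on all accounts.*

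*(b) A winner $w$ has $z_w>\rho$ and $z_w\ge\lambda-N\gamma$. If nobody wins, then $\rho\ge\lambda-N\gamma$. An account wins if its estimate exceeds $\rho$ and all other estimates by more than $2\gamma$.*

*(c) A winner that raises its bid still wins.*

*Proof.* (a) Suppose some account is dropped. By Lemma 1, the largest estimate of a dropped account is below $\lambda-2N\gamma$. Sort the at most $N+1$ numbers $\rho,z_1,\dots,z_n$. Between that estimate and $\lambda$, two consecutive numbers differ by more than $2\gamma$. Call the accounts above this gap *high* and the others *low*. All dropped accounts are low.

Every low mark is below every high estimate. So the successes and marks of high accounts do not depend on which low accounts are present. If some high account succeeds, all later low accounts fail, and the last successful high account wins.

If no high account succeeds, then $\rho$ lies above the gap. This is because either there is no high account and $\lambda=\rho$, or the first high account failed against $\rho$. In this case nobody wins.

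From now on we regard SELECT as running on all accounts.

(b) We have $z_w>\rho$, and all accounts before $w$ have smaller estimates. Just after $w$, the threshold is $z_w+2\gamma$. Each later account fails, so its estimate is at most the current threshold, and it raises the threshold by at most $\gamma$. There are at most $N-1$ later accounts, so their estimates are at most $z_w+N\gamma$. The same argument, starting from $\rho$, applies when nobody wins. For the last assertion, such an account exceeds every other mark, so it succeeds and all later accounts fail.

(c) Raising the bid weakly raises the winner's estimate and moves it weakly earlier. It faces a threshold no higher than before, so it succeeds. The accounts it overtook have smaller estimates, so they fail. By induction, each remaining account faces a threshold at least as high as before, fails again, and leaves the same mark. ∎

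**Lemma 3.** *For a loser $i$, $\lambda_{-i}=\max\{\rho,\max_{j\ne i}z_j\}$, with the maximum over all accounts. The allocation (4) is feasible, and a winner receives more than $T/2$ impressions. Each $x_i$ is nondecreasing in $b_i$.*

*Proof.* By Lemma 2(b), $\lambda_{-i}\ge\lambda-N\gamma$ for every loser. By Lemma 1, dropped accounts do not affect this maximum.

By (2), the losers together receive at most $Nm+B/\rho<T/2$ impressions. A winner $w$ receives at least $T-Nm-B/\rho-1>T/2$, which covers its $m$ samples. Also $\lambda_{-i}\ge z_w$ for each loser, so the losers' bonus impressions total at most $(n-1)e_n/z_w\le(B-e_n)/z_w$. Hence $\sum_ix_i\le T$.

By Lemma 1, each line of (4) is nondecreasing in $b_i$. By Lemma 2(c), raising $b_i$ can change the status of $i$ only from losing to winning, and this increases $x_i$. ∎

Write $x_i(u)$ for the value of (4) when account $i$ changes its bid so that its score is $u$, with everything else fixed. In the variant version the order ignores bids, so $x_i(u)$ does not depend on $\alpha_i$. Define

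$$f_i(u)=x_i(\min\{u,s_i\}).$$

**Lemma 4.** *ALIAS satisfies (1), and no attack with $k=1$ is profitable. If $n\le N$ and the ad of account $i$ is worth at most $s$ per impression to its owner, her utility from this account is at most*

$$\frac{s(m+1)}T+\Big(1-\frac1T\Big)\,\mathbb E\int_0^sf_i(u)\,du.\tag{5}$$

*Equality holds for a truthful account with score $s$.*

*Proof.* For $n>N$ there is nothing to prove. Otherwise $X_i=(m+1)/T+(1-1/T)\,\mathbb E\,x_i(s_i)$. In an audit the last click is independent of $x_i'$, so the expected refund is $(T-1)\,\mathbb E\int_0^{s_i}x_i(u)\,du$. Therefore

$$P_i=\Big(1-\frac1T\Big)\,\mathbb E\Big[s_ix_i(s_i)-\int_0^{s_i}x_i(u)\,du\Big].$$

Monotonicity of $x_i$ gives (1). It also gives

$$(s-s_i)x_i(s_i)+\int_0^{s_i}x_i(u)\,du\le\int_0^sf_i(u)\,du,$$

with equality when $s\ge s_i$. This proves (5) and the equality case.

A single attacking account has the same function $x_i(\cdot)$ as the truthful one. In the copy version this is because its CTR is the same, and in the variant version because its CTR is irrelevant. Since $f_i(u)\le x_i(u)$, the attack is not profitable. ∎

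### 5.2 Sampling Complexity

Define $\psi(d)=3\ell/\sigma^2$ for $0\le d\le4D$, and $\psi(d)=33\ell/d^2$ for $d>4D$. This function is nonincreasing and is at least 1 on $[0,1]$. For all $d\ge0$,

$$d\,\psi(d)\le\Psi:=\int_0^\infty\psi(y)\,dy=\frac{12D\ell}{\sigma^2}+\frac{33\ell}{4D}\le\frac{21D\ell}{\sigma^2}.\tag{6}$$

**Lemma 5.** *Let $0\le d\le1$. If $d\le4D$ or $\lambda-z_i\ge d-\sigma$, then $\tau_i\le\psi(d)$.*

*Proof.* For $d\le4D$ use $\tau_i\le m$. Otherwise let $t=\lceil32\ell/d^2\rceil\le m$. All intervals at stage $t$ have length at most $d/4$, so $H_i(t)\le z_i+d/4$ and $\lambda(t)\ge\lambda-d/4$. Thus $\lambda(t)-H_i(t)\ge d/2-\sigma>2N\gamma$. By Lemma 1, $\tau_i\le t\le\psi(d)$. ∎

### 5.3 False Identities

Call the tapes *good* if, for every account and every $t\le m$, the empirical distribution function $F_t$ of its first $t$ entries satisfies $\sup_{u\in[0,1]}|F_t(u)-u|\le r_t$. The Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [9] states that

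$$\Pr\big[\sup_u|F_t(u)-u|>r\big]\le2e^{-2tr^2}.$$

So the tapes fail to be good with probability at most $2Nm/T^2\le1/T$.

On good tapes, induction on $t$ shows that each interval contains the account's score. Since $2r_m\le\sigma$,

$$s_i-\sigma\le z_i\le s_i\quad\text{simultaneously for all accounts and all scores.}\tag{7}$$

Let $G=42ND\ell/\sigma^2$ in the copy version, and $G=42ND\ell/\sigma^2+2\sigma T$ in the variant version.

**Lemma 6.** *The copy version is copy-proof, and the variant version is variant-proof, in each of these cases: (i) $M\ge2G+8$ and $c\ge0$; (ii) $M=0$ and $c\ge G+2$.*

*Proof.* Fix an advertiser with $s=v\alpha$, her $n-1$ rivals, and an attack $A$ of size $k$. Put $n'=n+k-1$. By Lemma 4 we may assume $k\ge2$. We may also assume $s>0$ and $n'\le N$, since otherwise the attack pays at most zero. We divide the proof into two claims and an integration.

**Claim 1.** *In the copy version with good tapes, whatever the bids, only the first member of $A$ in the order can win. If it wins, it still wins when the other members are deleted.*

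*Proof.* Let $a$ be the first member and $j$ a later one. They have the same CTR and $b_j\le b_a$, so (7) gives $z_j\le s_j\le s_a\le z_a+\gamma$. This is at most the mark of $a$, so $j$ fails. If $a$ succeeds, the mark of $j$ is at most $z_a+2\gamma$ and leaves the threshold unchanged. □

We couple the attacked and truthful markets as follows. The rivals keep their tapes and priorities. The truthful account takes the tape and priority of a member $a$ of $A$. In the copy version $a$ is the first member in the order, and in the variant version it is any fixed member.

Let $x^0(u)$ and $z(u)$ be the allocation and estimate of this single account when its score is $u$. The choice of $a$ is independent of the tapes. In the copy version its priority may be biased, but this affects $x^0(u)$ only at the finitely many $u$ where bids tie. Hence $\int_0^sx^0(u)\,du$ has the correct distribution.

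Let $\lambda_0\in[\rho,1]$ be the maximum of $\rho$ and the rivals' estimates. Put

$$\Phi(u)=\sum_{j\in A}f_j(u).$$

By Lemma 3, $\Phi(u)\le\sum_{j\in A}x_j(s_j)\le T$. Set $\chi=0$ in the copy version. In the variant version set

$$\chi(u)=T\,\mathbf 1\{\lambda_0\le u\le\lambda_0+\sigma\}+\frac{2B\sigma}{u^2}\,\mathbf 1\{u\ge\lambda_0\},$$

so that $\int\chi\le\sigma T+2B\sigma/\rho\le2\sigma T$. In both versions $2N\Psi+\int\chi\le G$.

**Claim 2.** *On good tapes, for every $u\in(0,s]$,*

$$\Phi(u)-x^0(u)\le N\psi(|u-\lambda_0|)+\chi(u)-\frac M{\lambda_0}\mathbf 1\{u\le\lambda_0/2\}.\tag{8}$$

*Proof.* Write $\psi$ for $\psi(|u-\lambda_0|)$. Suppose any account of the advertiser wins, in either market, with score at most $u$. Then Lemma 2(b) and (7) give $u\ge\lambda_0-N\gamma>\lambda_0/2$, so the last term of (8) vanishes.

*Case 1: some $w\in A$ wins when its score alone is lowered to $\min\{u,s_w\}$.* Let $z'$ be its estimate, and $\tau'_j$ the sample sizes, in this lowered market. By Lemma 2(c), $w$ also wins in the actual attack. Every other $j\in A$ therefore loses in the actual attack, and Lemmas 1 and 3 give

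$$f_j(u)\le x_j(s_j)\le\tau'_j+e_{n'}/z'.$$

Adding the winner's allocation $f_w(u)$ and using (3),

$$\Phi(u)\le T-\frac{B-ke_{n'}}{z'}\le T-\frac{B-e_n}{z'}.$$

Suppose first that the single account wins at score $u$. Then each rival is sampled at most $\psi$ times, by Lemma 5. Indeed, if $u\ge\lambda_0$, each rival's estimate is at least $u-\sigma-\lambda_0$ below $z(u)$. If $u<\lambda_0$, then $\lambda_0-u\le N\gamma\le D$. Allowing one impression for rounding,

$$\Phi(u)-x^0(u)\le N\psi+(B-e_n)\Big(\frac1{z(u)}-\frac1{z'}\Big).\tag{9}$$

In the copy version, Claim 1 applied to the actual attack gives $w=a$. Applied to the lowered market, it shows that the single account wins at score $\min\{u,s_a\}$, and hence at $u$. So (9) applies. Moreover $z'=z(\min\{u,s_a\})\le z(u)$, and (8) follows.

In the variant version we have $u\ge z'\ge\lambda_0$ and $z(u)\ge u-\sigma\ge u/2$. If the single account wins, the last term of (9) is at most $2B\sigma/u^2\le\chi(u)$. If it loses, Lemma 2(b) gives $z(u)\le\lambda_0$, so $u\le\lambda_0+\sigma$. Then $\Phi(u)\le T\le\chi(u)$.

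*Case 2: every $j\in A$ loses when its score alone is lowered to $\min\{u,s_j\}$.* Then $\Phi(u)\le Nm+B/\rho<T/2$. If the single account wins at $u$, then $x^0(u)>T/2$ and we are done.

Otherwise Lemma 2(b) and (7) give $u\le\lambda_0+2\gamma+\sigma\le\lambda_0+D$. Each lowered account has estimate at most $u$, so by Lemma 5 it is sampled at most $\psi$ times. It also has $\lambda_{-j}\ge\lambda_0$. Therefore

$$\Phi(u)\le k\psi+ke_{n'}/\lambda_0,\qquad x^0(u)\ge1+\lfloor e_n/\lambda_0\rfloor\ge e_n/\lambda_0.$$

Now (3) gives (8). □

We integrate (8) over $(0,s]$. If $s\ge\lambda_0/2$, the result is at most $G-M/2$. If $s<\lambda_0/2$, then $\chi$ vanishes on this interval, and (6) bounds the first term by $N\psi(\lambda_0/2)\le G/\lambda_0$. In either case, on good tapes,

$$\int_0^s(\Phi(u)-x^0(u))\,du\le(2G-M)\min\{s/\lambda_0,\,1/2\}.\tag{10}$$

The minimum lies between $s/2$ and $1/2$.

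Finally, sum (5) over $A$ and subtract the truthful utility. The audit terms contribute at most $sk(m+1)/T\le s$. Tapes that are not good contribute at most $sT/T=s$. The remaining contribution is bounded by (10), with a total weight $(1-1/T)\Pr[\text{good}]$ between $1/2$ and $1$.

In case (i) the gain is at most $2s-\frac12\cdot8\cdot\frac s2=0$. In case (ii) the gain before account costs is at most $G+2\le c(k-1)$. ∎

### 5.4 Bounding the Welfare Lost

**Lemma 7.** *On every market with at most $N$ accounts, ALIAS has regret at most $5DT+8B+G+3$.*

*Proof.* Audits and tapes that are not good contribute at most 2. Consider a regular run on good tapes, and let $s^*=\max_is_i\le\lambda+\sigma$.

If nobody wins, Lemma 2(b) gives $s^*\le\rho+D$. The loss is then at most $5DT+8B$.

If $w$ wins, then $s^*\le z_w+D$, which is at most both $s_w+D$ and $2z_w$. By Lemma 5 and (7), $\tau_j\le\psi(s^*-s_j)$ for every $j$. Using (4) and (6),

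$$Ts^*-\sum_is_ix_i\le(s^*-s_w)T+\sum_{j\ne w}(s^*-s_j)\tau_j+s^*\lceil B/z_w\rceil\le DT+N\Psi+2B+1.\quad∎$$

*Proof of Theorem 1.* Choose the parameters as follows.

| Version | Cost | $\sigma$ | $M$ |
|---|---|---|---|
| copy | $0$ | $4\sqrt{2^NN\ell/T}$ | $2G+8$ |
| copy | $c>0$ | $\max\{4\sqrt{N\ell/T},\ 44N(N+1)\ell/c\}$ | $0$ |
| variant | $0$ | $4\sqrt{N\ell/T}$ | $2G+8$ |
| variant | $c\ge20\sqrt{NT\ell}$ | $4\sqrt{N\ell/T}$ | $0$ |

If $\sigma>1$, the claimed bound is $\Omega(T)$ and the mechanism that shows nothing meets it. If $\rho>1$, that mechanism meets the bound of Lemma 7. Otherwise we use ALIAS.

In the copy version $D=(N+1)\sigma$ and $G=42N(N+1)\ell/\sigma$. In the variant version $D=\sigma$ and $G=18.5\sqrt{NT\ell}$. In both rows with $M=0$ we have $G+2\le c$, so Lemma 6 applies in every row. Substituting into Lemma 7 gives the four bounds. ∎

## 6. THE LOWER BOUNDS

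We use two standard facts. The first is Myerson's identity [11]. Under truthfulness and (1), the utility of a truthful advertiser with value $v$ is the integral of her expected clicks over bids in $[0,v]$.

The second is a change of measure, as in [2, 8]. Change the CTR of one account from $1/2$ to $1/2\pm\varepsilon$, where $\varepsilon\le1/4$, and keep all bids fixed. Let $X$ and $X'$ be its expected impressions before and after. By the chain rule, the relative entropy of the first distribution of histories from the second is $-\frac X2\ln(1-4\varepsilon^2)\le\frac83\varepsilon^2X$. Pinsker's inequality then gives

$$|X-X'|\le T\varepsilon\sqrt{4X/3}.\tag{11}$$

### 6.1 Identical Advertisers

Fix a copy-proof mechanism as in Theorem 2. Let $S_n$ consist of $n$ accounts with bid $1/2$ and CTR $1/2$, and put $g_n=\min_iU_i(S_n)$.

**Lemma 8.** *For $n\ge2$, $g_n\le c+2^{2-n}g_2$.*

*Proof.* This is the halving argument of [10], with costs. The owner of account $i$ in $S_n$ can append one copy with the same bid. So

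$$U_i(S_n)\ge U_i(S_{n+1})+U_{n+1}(S_{n+1})-c\ge2g_{n+1}-c.$$

Thus $g_{n+1}-c\le(g_n-c)/2$, and we iterate. ∎

**Lemma 9.** *For $2\le n\le N$, $T/(1536R)\le g_n\le R\Lambda$. Also $R\ge\sqrt T/56$.*

*Proof.* Fix an account $i$ in $S_n$. Let $X(x)$ be its expected impressions when its bid is lowered to $1/2-x$. By Myerson's identity,

$$U_i(S_n)=\frac12\int_0^{1/2}X(x)\,dx.$$

In the lowered market each impression of $i$ loses $x/2$. Hence $X(x)\le\min\{T,2R/x\}$, and integration gives $U_i(S_n)\le R\Lambda$.

Now let $8R/T\le x\le16R/T$. Then $x\le1/12$ and $X(x)\le T/4$. Raise the CTR of $i$ to $1/2+3x$. Its score becomes $1/4+x-3x^2\ge1/4+x/2$. Every round not given to $i$ now loses at least $x/2$, so its expected impressions satisfy $X'\ge T-2R/x\ge3T/4$.

By (11) with $\varepsilon=3x$, we get $X(x)\ge1/(48x^2)$. Therefore

$$U_i(S_n)\ge\frac1{96}\int_{8R/T}^{16R/T}\frac{dx}{x^2}=\frac T{1536R}.$$

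Taking $x=8R/T$ and using $X(x)\le T$ gives $R^2\ge T/3072$. ∎

**Lemma 10.** *If the mechanism is variant-proof and treats list positions symmetrically, then $g_n\ge\sqrt T/(40n^{3/2})$ for $2\le n\le N$.*

*Proof.* By symmetry, all accounts in $S_n$ have the same expected impressions $X$. The regret is $(T-nX)/4\le T/8$, so $T/(2n)\le X\le T/n$.

Put $\varepsilon=1/(5\sqrt{nT})$. Let one advertiser substitute the variant with CTR $1/2-\varepsilon$ and value per click $1/(2-4\varepsilon)$, and keep her bid at $1/2$. By (11) she receives $X'\ge T/(4n)$ impressions in expectation. Each is still worth $1/4$ to her. By (1) she pays at most $(1/4-\varepsilon/2)X'$.

Her truthful utility is at least the payoff of this attack, which is at least $\varepsilon X'/2\ge\sqrt T/(40n^{3/2})$. ∎

*Proof of Theorem 2.* Part (a) follows from Lemmas 8 and 9.

For part (b), shuffle the list uniformly before running the mechanism. This preserves (1) and the regret bound. It also preserves variant-proofness, since deleting the extra accounts from a uniformly ordered attacked market leaves a uniformly ordered market. Now combine Lemmas 8, 9 and 10. ∎

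Part (a) survives fees and subsidies. Suppose (1) is relaxed to $-a\le P_i\le s_iX_i+a'$. Myerson's identity then acquires an additive term in $[-a',a]$, and the same proof gives

$$\frac T{1536R}\le c+a'+2^{2-n}(a+R\Lambda).$$

An entry fee enters the bound like an account cost, whereas a subsidy helps only if it is exponentially large.

### 6.2 Arbitrary Advertisers

The markets above contain ties. Against variants no ties are needed, and in large markets the mechanism must almost stop showing ads. This explains step 1 of ALIAS.

**Theorem 3.** *Let a mechanism satisfy (1) and be variant-proof at cost 0. Consider any market of $n\ge2$ accounts whose bids are at most $1/2$ and whose scores are at least $\delta>0$. The probability that a given account is ever shown is at most $2^{3-n}T/\delta$.*

*Proof.* First take an arbitrary market $Z_n$, and label its accounts so that $s_1\ge\dots\ge s_n$. Let $Z_q$ be the sublist of accounts $1,\dots,q$. For $i\le q<n$, the truthful owner of $i$ in $Z_q$ can add account $q+1$ as a variant with value per click $b_{q+1}$. Hence

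$$U_i(Z_q)\ge U_i(Z_{q+1})+U_{q+1}(Z_{q+1}).$$

Put $h_q=\min_{i\le q}U_i(Z_q)$. Then $h_1\le T$, $h_q\ge2h_{q+1}$ and $h_{n-1}\ge U_n(Z_n)$. So in every market of $n$ accounts, an account of lowest score has truthful utility at most $2^{2-n}T$.

Now take the market in the statement, and let $p$ be the probability that account $i$ is ever shown. This probability does not depend on $\alpha_i$, because the mechanism observes nothing about $\alpha_i$ before the first impression.

Replace $i$ by an advertiser with value 1 and CTR $\delta$. Her truthful score is lowest, so her truthful utility is at most $2^{2-n}T$. By (1), bidding $b_i$ earns her at least $(1-b_i)\delta p\ge\delta p/2$. Truthfulness gives the bound. ∎

## 7. CONCLUSIONS AND FUTURE WORK

We determined, up to logarithmic factors, the optimal regret of pay-per-click bandit mechanisms when identities are free. Such mechanisms can learn, but only in markets of logarithmic size. A small registration cost does not change this. By Theorem 2(a), once $N\ge\log_2T$, regret $R\le T/192$ requires $c\ge T/(1536R)-1$. A cost of order $\sqrt{NT\log T}$ restores the regret available with verified identities.

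Several questions remain. Our bounds for positive costs leave factors polynomial in $N$. Like the mechanisms of [3, 4], ALIAS relies on rare large refunds, and we have not shown that the same rates are attainable without them. Attacks that may lower an ad's CTR but not change its value per click lie between copies and variants, and their exact exponent is open. Finally, we required incentives to hold for all CTRs. A common prior on CTRs would weaken this requirement and may allow larger markets.
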